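# The Cost of Generalized Boosting: Exact Error Exponents and Tight Dependence on the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (COLT 2025) determined when a cost-sensitive or multi-objective guarantee over $k$ labels can be boosted to another one. Their algorithm for the general case may run $2^{\Theta(k)}$ separate boosting procedures, and the true cost was not known. We strengthen their theorem in two ways.

First, for every guarantee we find the exact exponential rate at which the list error can decay per call to the weak learner. When the goal is zero loss, this is also the exact rate for the loss. The rate is the value of a betting game, and the known characterization is the statement that this value is positive.

Second, we determine the worst-case dependence on $k$. At margin $\gamma$, the overhead in calls and in examples is $k^{\Theta(\log k/\gamma^2)}$. It is $(\gamma k)^{\Theta(1/\gamma)}$ when the target is at least as demanding in every objective. The upper bounds replace $2^k$ by a quasi-polynomial and a polynomial, respectively, at constant margin. The lower bounds hold over polynomially wide ranges of $\gamma$, and those on examples apply to all learning algorithms, black-box or not.

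**Keywords:** Boosting, multi-objective learning, list learning, error exponents, oracle complexity.

## 1 Introduction

A classifier is often held to several standards at once. A triage system, for example, may have a separate error budget for each kind of missed diagnosis. Bressan et al. [2025a] built a theory of boosting for such requirements. Their most general result, Theorem D, compares a guarantee $\mathbf z$ with a target $\mathbf z'$. It says that boosting is possible exactly when, on every set of labels where rolling a die achieves $\mathbf z$, rolling a die also achieves $\mathbf z'$.

That theorem leaves the price of boosting open. Its proof runs one boosting procedure for each label set that must be ruled out, and there can be exponentially many such sets. Later work characterizes the attainable guarantees by combinatorial dimensions [Bressan et al., 2025b] and treats more general binary guarantees adaptively [Bressan et al., 2026]. To our knowledge, the following question has remained unanswered.

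> *How many calls, and how many examples, does it take to boost one guarantee to another?*

For the binary 0-1 loss the number of calls is classical. AdaBoost has error $(1-4\gamma^2)^{T/2}$ after $T$ calls [Freund and Schapire, 1997], and order $\gamma^{-2}\log(1/\epsilon)$ calls are needed [Freund, 1995]. With many labels and objectives a new difficulty appears. Different label sets are ruled out by different convex combinations of the objectives. We show that, although each weak hypothesis meets all the objectives, a call is in the worst case worth only one such combination. The booster must therefore divide its calls among them. This leads to three results.

- *The exact error exponent.* The best list error after $T$ calls is $e^{-(E+o(1))T}$, where $E$ is the value of an explicit game (Theorem A). This covers the binary, multiclass, cost-sensitive and multi-objective settings together.
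- *Boosting without an exponential overhead.* At margin $\gamma$, it suffices to run $k^{O(\log k/\gamma^2)}$ boosting procedures, or $(e\gamma k)^{1/\gamma}$ if $\mathbf z'\le\mathbf z$ (Theorem B).
- *Matching lower bounds.* Both overheads are optimal up to a constant in the exponent, for calls and for examples (Theorem C). For a single cost, the number of calls needs no dependence on $k$ at all.

**Organization of the manuscript.** Section 2 states the results. Section 3 gives the boosting algorithm, and Section 4 proves that its exponent is optimal. Section 5 studies the dependence on $k$. Appendix A discusses earlier work and the origins of our tools.

## 2 Main Results

We work in the setting of Bressan et al. [2025a]. Let $\mathcal Y=[k]$ with $k\ge2$. A *cost* is a map $w:\mathcal Y^2\to[0,1]$ with $w(y,y)=0$, where $w(o,y)$ is the price of predicting $o$ when the label is $y$. We extend costs bilinearly to distributions, and we call a distribution over predictions a *die*. For a target $f:\mathcal X\to\mathcal Y$ and a distribution $\mathcal D$, a possibly randomized predictor $h$ has loss $L^w_{\mathcal D}(h)=\mathbb E\,w(h(x),f(x))$.

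Fix costs $\mathbf w=(w_1,\dots,w_r)$ and a vector $\mathbf z\in[0,1]^r$.

**Definition 1 ($(\mathbf w,\mathbf z)$-learner).** An algorithm $\mathcal A$ is a $(\mathbf w,\mathbf z)$-learner for $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, with sample complexity $m_0$, if the following holds for all $f\in\mathcal F$, all $\mathcal D$, and all $\epsilon,\delta\in(0,1)$. From $m_0(\epsilon,\delta)$ i.i.d. examples labeled by $f$, with probability at least $1-\delta$, it returns $h$ with $L^{w_i}_{\mathcal D}(h)\le z_i+\epsilon$ for every $i$.

For $\alpha\in\Delta_r$, put $w_\alpha=\sum_i\alpha_iw_i$ and $z_\alpha=\sum_i\alpha_iz_i$, and let
$$u_\alpha(o,y)=w_\alpha(o,y)-z_\alpha\in[-1,1].$$
Similarly, $u_i=w_i-z_i$. The value of a cost $w$ on $J\subseteq\mathcal Y$ is
$$V_J(w)=\min_{p\in\Delta_{\mathcal Y}}\max_{y\in J}w(p,y)=\max_{q\in\Delta_J}\min_{o\in\mathcal Y}w(o,q),\qquad V_\emptyset(w)=0.$$

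**Definition 2 (Excluded sets).** We say that $\alpha$ *excludes* $J$ if $V_J(w_\alpha)>z_\alpha$. The family of sets excluded by no $\alpha$ is denoted $\Sigma(\mathbf z)$. The family $\Sigma(\mathbf z')$ is defined in the same way from $\mathbf z'$.

Bressan et al. [2025a, Section 4] show that $J\in\Sigma(\mathbf z)$ exactly when $(\mathbf w,\mathbf z)$ is $J$-dice-attainable in their sense. Write $\mathbf z\preceq\mathbf z'$ if $\Sigma(\mathbf z)\subseteq\Sigma(\mathbf z')$. Their Theorem D states that $(\mathbf w,\mathbf z)$ is boostable to $(\mathbf w,\mathbf z')$ if and only if $\mathbf z\preceq\mathbf z'$.

As in their work, the target is reached through lists. A *list family* is a downward-closed $\Sigma\subseteq2^{\mathcal Y}$ that contains $\emptyset$ and does not contain $\mathcal Y$. We measure a list function $\mu:\mathcal X\to\Sigma$ by its *list error*, and a predictor $h$ by its *excess*:
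$$\operatorname{err}(\mu)=\Pr[f(x)\notin\mu(x)],\qquad \operatorname{exc}(h)=\max_i\big(L^{w_i}_{\mathcal D}(h)-z_i'\big)_+ .$$
We assume $\mathbf z\ne\mathbf 0$ and $\mathcal Y\notin\Sigma(\mathbf z')$, since otherwise there is nothing to boost.

**Definition 3 (Booster).** A *$T$-call booster* knows $\mathbf w$, $\mathbf z$, its goal, and $m_0$, but not $\mathcal F$. It chooses a sample size $m$, independently of $\mathcal X$, and receives $m$ i.i.d. examples. It makes $T$ adaptive calls to $\mathcal A$, each on a nonempty sequence of at most $m$ of these examples. It sees the resulting hypotheses in full and may compute its output in any way.

We write $\operatorname{err}_T(\Sigma)$ for the infimum, over such boosters with lists in $\Sigma$, of the worst-case expected list error. The worst case is over $\mathcal X,\mathcal F,\mathcal A,f,\mathcal D$. We define $\operatorname{exc}_T(\mathbf z')$ likewise.

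### 2.1 The error exponent

Consider betting against the claim that the label of $x$ is $y$. When a weak hypothesis predicts $o$, a stake $\lambda$ multiplies our wealth by $1+\lambda u_\alpha(o,y)$. We call $\lambda$ *admissible* for $\alpha$ if $\lambda\ge0$ and $\lambda z_\alpha<1$, which keeps wealth positive. The weak guarantee prevents bets against the true label from being profitable on average. A label can therefore be discarded once a bet against it has earned enough.

**Definition 4 (The betting game).** For $q\in\Delta_{\mathcal Y}$ and $\alpha\in\Delta_r$, let
$$\Gamma_\alpha(q)=\sup_{(\lambda_y)\text{ admissible}}\ \min_{o\in\mathcal Y}\ \sum_yq_y\ln\big(1+\lambda_yu_\alpha(o,y)\big)\in[0,\infty].$$
For a finitely supported distribution $\nu$ on $\Delta_r$, let
$$E_J(\nu)=\sup_{q\in\Delta_J}\sum_\alpha\nu(\alpha)\Gamma_\alpha(q),\qquad\text{and let}\qquad E(\Sigma)=\sup_\nu\min_{J\notin\Sigma}E_J(\nu).$$

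Sums over $\alpha$ run over the support of $\nu$. The distribution $\nu$ describes how the calls are divided among the combinations of objectives.

**Theorem A (Exact error exponent).** *For every $(\mathbf w,\mathbf z)$ and every list family $\Sigma$,*
$$\lim_{T\to\infty}-\frac1T\ln\operatorname{err}_T(\Sigma)=E(\Sigma),$$
*and $E(\Sigma)>0$ if and only if $\Sigma(\mathbf z)\subseteq\Sigma$. Moreover, $\operatorname{exc}_T(\mathbf z')\le\operatorname{err}_T(\Sigma(\mathbf z'))$ for every target $\mathbf z'$. For the target $\mathbf 0$,*
$$\lim_{T\to\infty}-\frac1T\ln\operatorname{exc}_T(\mathbf 0)=E(\Sigma(\mathbf 0)).$$

Thus the condition $\mathbf z\preceq\mathbf z'$ says exactly that $E(\Sigma(\mathbf z'))$ is positive. For $\mathbf z'\neq\mathbf 0$, the theorem gives the exact rate for lists and an achievable rate for the excess. We do not claim that the latter is always optimal.

The exponent has closed forms in familiar cases, which follow from Definition 4 and Lemma 9 below. Let $\mathrm{kl}$ be the binary relative entropy, and let $C(a,b)=\min_p\max\{\mathrm{kl}(p\|a),\mathrm{kl}(p\|b)\}$ be the Chernoff information between two coins.

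| Guarantee | Goal | Exponent |
|---|---|---|
| Binary cost $(w_+,w_-)$, with $z<\frac{w_+w_-}{w_++w_-}$ | zero loss | $C(z/w_+,\,1-z/w_-)$ |
| False positives at most $z_+>0$ and false negatives at most $z_->0$, with $\sqrt{z_+}+\sqrt{z_-}<1$ | zero loss | $\sup_t C\big(\frac{z_+}{t},1-\frac{z_-}{1-t}\big)$ over $t\in(0,1)$ with $\frac{z_+}t+\frac{z_-}{1-t}<1$ |
| Multiclass 0-1 loss, with $z<1-1/\ell$ | lists of size $\ell-1<k$ | $\mathrm{kl}(1-1/\ell\,\Vert\,z)$ |

For $\ell=2$ and $z=\frac12-\gamma$, the last row is AdaBoost's exponent $-\frac12\ln(1-4\gamma^2)$.

### 2.2 The number of labels

We next ask how expensive boosting can be when every set that must be ruled out is excluded with room to spare.

**Definition 5 (Margin).** The pair $(\mathbf z,\mathbf z')$ has *margin at least $\gamma>0$* if every $J\notin\Sigma(\mathbf z')$ has an $\alpha$ with $V_J(w_\alpha)\ge z_\alpha+\gamma$.

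A pair has positive margin exactly when $\mathbf z\preceq\mathbf z'$. This margin is never smaller than the one in Bressan et al. [2025a, Section 5.2], whose algorithm uses one boosting run for every $J\notin\Sigma(\mathbf z')$.

**Theorem B (Upper bounds).** *Suppose $(\mathbf z,\mathbf z')$ has margin at least $\gamma$. Let*
$$M=\min\{k,r\}^{\lceil9\ln k/\gamma^2\rceil}.$$
*If $\mathbf z'\le\mathbf z$ coordinatewise and $\gamma\ge1/k$, one may instead take $M=(e\gamma k)^{1/\gamma}$. Every $(\mathbf w,\mathbf z)$-learner can be boosted to a $(\mathbf w,\mathbf z')$-learner using*
$$O\Big(\frac M{\gamma^2}\ln\frac{2M}\epsilon\ln\frac2\delta\Big)\ \text{calls and}\quad \widetilde O\Big(\frac{M\,m_0(\gamma/16,\gamma/16)\ln(2/\delta)}{\epsilon\gamma^2}\Big)+O\Big(\frac{\ln(2r/\delta)}{\epsilon^2}\Big)\ \text{examples.}$$

**Theorem C (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $k$ be sufficiently large, and choose $\gamma$ and $L$ from any row of this table.*

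| | Margin | $L$ | Further properties |
|---|---|---|---|
| (i) | $k^{-1/20}\le\gamma\le1/1200$ | $k^{c\ln k/\gamma^2}$ | $r\le k$ |
| (ii) | $16/k\le\gamma\le1/8$ | $(\gamma k)^{c/\gamma}$ | $\mathbf z'=\mathbf 0$ and $\ln r=O(\ln L)$ |
| (iii) | $\gamma=1/k^2$ | $2^{ck}$ | $\mathbf z'=\mathbf 0$ and $r\le k$ |

*Then there are $\mathbf w,\mathbf z,\mathbf z'$ on $k$ labels, with margin at least $\gamma$ and the listed properties, for which both statements below hold.*

- ***Calls.*** *For all $T\le L$, we have $\operatorname{exc}_T(\mathbf z')\ge\gamma/2$.*
- ***Examples.*** *Some finite class has a $(\mathbf w,\mathbf z)$-learner with $m_0(\epsilon,\delta)=O(\ln(2r/\delta)/\epsilon^2)$, while every $(\mathbf w,\mathbf z')$-learner for it needs at least $L$ examples at $\epsilon=\delta=\gamma/4$.*

Rows (i) and (ii) match the two values of $M$ up to constants in the exponents. Row (iii) shows that the cost can be exponential in $k$ even with at most $k$ objectives and an inverse-polynomial margin.

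## 3 Boosting by Betting

This section proves the achievability part of Theorem A. We first produce lists and then convert them into predictions.

### 3.1 From a weak learner to lists

> **Algorithm 1: Boosting by betting**
>
> **Input:** a sample $(x_j,y_j)_{j=1}^m$; a learner $\mathcal A$; a schedule $\alpha_1,\dots,\alpha_T$; a finite set $B$ of bettors, with stakes $\lambda^b_{t,y}$ admissible for $\alpha_t$; a threshold $R$; a call size $\widehat m$.
>
> 1. Set $\Phi^b_0(x,y)=1$ for all $b,x,y$.
> 2. For $t=1,\dots,T$:
>    - Set $a_t(j)=\sum_b\lambda^b_{t,y_j}\Phi^b_{t-1}(x_j,y_j)$. Let $\mathcal D_t\propto a_t$, or let $\mathcal D_t$ be uniform if $a_t\equiv0$.
>    - Run $\mathcal A$ on $\widehat m$ i.i.d. draws from $\mathcal D_t$ to get $h_t$.
>    - Set $\Phi^b_t(x,y)=\Phi^b_{t-1}(x,y)\big(1+\lambda^b_{t,y}u_{\alpha_t}(h_t(x),y)\big)$.
> 3. Return $\mu(x)=\{y:\Phi^b_T(x,y)<e^R\text{ for all }b\in B\}$.

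To allow randomized hypotheses, we give every training and test example its own independent seed for each round.

**Lemma 6.** *Let $\mathcal A$ be a $(\mathbf w,\mathbf z)$-learner. Suppose all stakes are at most $\Lambda$, that $\widehat m=m_0(\xi,\xi)$, and that $m\ge2T\widehat m$.*

*(a) The output satisfies $\mathbb E\operatorname{err}(\mu)\le4|B|e^{2\Lambda\xi T-R}+4T\widehat m\ln(m)/m$.*

*(b) No list $\mu(x)$ contains $J$ if some $q\in\Delta_J$ and $b\in B$ satisfy*
$$\sum_t\min_o\sum_yq_y\ln\big(1+\lambda^b_{t,y}u_{\alpha_t}(o,y)\big)\ge R.$$

*Proof.* In (b), the hypothesis gives $\sum_yq_y\ln\Phi_T^b(x,y)\ge R$ for every $x$. Hence some $y\in J$ is discarded.

For (a), let $\Psi_t=\frac1m\sum_{j,b}\Phi^b_t(x_j,y_j)$. Then
$$\Psi_t-\Psi_{t-1}=\frac1m\sum_ja_t(j)\,u_{\alpha_t}(h_t(x_j),y_j).$$
Condition on the past. The quantity $L^{w_{\alpha_t}}_{\mathcal D_t}(h_t)-z_{\alpha_t}$ is at most $\xi$ with probability at least $1-\xi$, and it is always at most $1$. Also $\frac1m\sum_ja_t(j)\le\Lambda\Psi_{t-1}$. The expected increment is therefore at most $2\Lambda\xi\Psi_{t-1}$, so $\mathbb E\Psi_T\le|B|e^{2\Lambda\xi T}$. Each training example with $y_j\notin\mu(x_j)$ contributes at least $e^R/m$ to $\Psi_T$. The number $Z$ of such examples thus satisfies
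$$\mathbb EZ\le m|B|e^{2\Lambda\xi T-R}.$$

We finish by sample compression. Fix the internal randomness of $\mathcal A$ and let $\kappa=T\widehat m$. Each tuple $I\in[m]^\kappa$ of indices fed to $\mathcal A$ determines a list function $\mu_I$. Let $Z_I$ count its errors on the examples outside $I$. Given the examples in $I$, this count is binomial with at least $m/2$ trials and parameter $\operatorname{err}(\mu_I)$. Since $1-1/e\ge1/2$,
$$\mathbb E\exp\big(\tfrac m4\operatorname{err}(\mu_I)-Z_I\big)\le1.$$
Summing over $I$ and applying Jensen's inequality gives $\mathbb E[\frac m4\operatorname{err}(\mu)-Z]\le\kappa\ln m$. ∎

### 3.2 From lists to predictions

The next lemma is a version of the equivalence of learners in Bressan et al. [2025a, Section 4]. We use their idea of running Hedge over the objectives.

**Lemma 7.** *Let $\boldsymbol\zeta\in[0,1]^r$. Suppose predictors $(h_\alpha)_{\alpha\in\Delta_r}$ satisfy $L^{w_\alpha}_{\mathcal D}(h_\alpha)\le\zeta_\alpha+\rho$ for all $\alpha$. From $O(\ln(2r/\delta)/\epsilon^2)$ fresh examples one can find a mixture $h$ of them such that, with probability at least $1-\delta$, we have $L^{w_i}_{\mathcal D}(h)\le\zeta_i+\rho+\epsilon$ for all $i$.*

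*Proof.* Run Hedge over $[r]$ for $n$ steps. When it plays $\alpha_t$, draw a fresh example $(x_t,y_t)$ and give objective $i$ the gain $g_t(i)=w_i(h_{\alpha_t}(x_t),y_t)-\zeta_i$. The regret bound of Freund and Schapire [1997] gives, for all $i$,
$$\frac1n\sum_tg_t(i)\le\frac1n\sum_t\langle\alpha_t,g_t\rangle+O\big(\sqrt{\ln (2r)/n}\big).$$
Given the past, $g_t(i)$ has mean $L^{w_i}_{\mathcal D}(h_{\alpha_t})-\zeta_i$, and $\langle\alpha_t,g_t\rangle$ has mean at most $\rho$. Apply Azuma's inequality to these $r+1$ sums, and let $h$ be the uniform mixture of the $h_{\alpha_t}$. ∎

Given $\mu:\mathcal X\to\Sigma(\mathbf z')$, let $h_\alpha(x)$ roll a minimax die for $w_\alpha$ on $\mu(x)$. Then $L^{w_\alpha}_{\mathcal D}(h_\alpha)\le z'_\alpha+\operatorname{err}(\mu)$. With no further calls, Lemma 7 therefore produces $h$ such that
$$\operatorname{exc}(h)\le\operatorname{err}(\mu)+\epsilon\qquad\text{with probability at least }1-\delta.\tag{1}$$

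### 3.3 Achieving the exponent

**Lemma 8.** *For every $0<E'<E(\Sigma)$ there are constants $\xi>0$ and $K$, independent of $T$ and $\mathcal A$, with the following property. With $\widehat m=m_0(\xi,\xi)$ and $m\ge2T\widehat m$, Algorithm 1 can be run so that its lists lie in $\Sigma$ and*
$$\mathbb E\operatorname{err}(\mu)\le Ke^{-E'T}+4T\widehat m\ln(m)/m.$$

*Proof.* Choose $E'<E''<E(\Sigma)$, and choose $\nu$ with $E_J(\nu)>E''$ for all $J\notin\Sigma$. For each such $J$, pick $q^J\in\Delta_J$ and admissible stakes $\lambda^J_{\alpha,y}$ so that
$$\sum_\alpha\nu(\alpha)c_{J,\alpha}\ge E'',\qquad\text{where}\quad c_{J,\alpha}=\min_o\sum_yq^J_y\ln\big(1+\lambda^J_{\alpha,y}u_\alpha(o,y)\big).$$
Use one bettor for each $J\notin\Sigma$, with these stakes. Schedule each $\alpha$ for $\lfloor\nu(\alpha)T\rfloor$ rounds, and stake zero in any remaining rounds. Set $R=E''T-\max_J\sum_\alpha|c_{J,\alpha}|$.

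By Lemma 6(b), all lists lie in $\Sigma$. The largest stake $\Lambda$ does not depend on $T$. Choose $\xi$ with $2\Lambda\xi\le E''-E'$ and apply Lemma 6(a). ∎

In particular, expected list error $\epsilon$ is reached with $T=\ln(1/\epsilon)/E'+O(1)$ calls and $\widetilde O(T\widehat m/\epsilon)$ examples.

## 4 Duality: Bets and Noisy Dice

We now show that no booster has a better exponent. A limit on the growth of wealth yields dice, one for each label, that meet the guarantee and are hard to tell apart. We then assemble these dice into a weak learner.

### 4.1 The dual of the betting game

**Lemma 9.** *For every finitely supported $\nu$ and nonempty $J$,*
$$E_J(\nu)=\min\ \max_{y\in J}\ \sum_\alpha\nu(\alpha)\,\mathrm{KL}(p_\alpha\|W_{\alpha,y}),$$
*where the minimum is over dice $p_\alpha$ and $W_{\alpha,y}$ with $u_\alpha(W_{\alpha,y},y)\le0$.*

*Proof.* Fix $\alpha$, $y$ and a die $p$, and write $u(o)=u_\alpha(o,y)$. We first recall the proof of an identity of Honda and Takemura [2010]:
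$$\sup_{\lambda\text{ admissible}}\sum_op(o)\ln(1+\lambda u(o))=\min_{W:\,\langle W,u\rangle\le0}\mathrm{KL}(p\|W).\tag{2}$$
Let $\varphi(\lambda)$ be the sum on the left. For any feasible $W$, Jensen's inequality gives $\varphi(\lambda)-\mathrm{KL}(p\|W)\le\ln(1+\lambda\langle W,u\rangle)\le0$.

For equality, suppose first that $z_\alpha=0$. Then $u\ge0$, so either the supremum is infinite or $W=p$ is feasible. If $z_\alpha>0$, let $\lambda^*$ maximize $\varphi$ on $[0,1/z_\alpha]$, and set $W(o)=p(o)/(1+\lambda^*u(o))$ on the support of $p$. This vector has total mass $1-\lambda^*\varphi'(\lambda^*)$ and satisfies $\langle W,u\rangle=\varphi'(\lambda^*)$.

If $\lambda^*<1/z_\alpha$, first-order optimality shows that $W$ is a feasible die. If $\lambda^*=1/z_\alpha$, then $\varphi'(\lambda^*)\ge0$, and $p(y)=0$ because $u(y)=-z_\alpha$. Placing the missing mass on $y$ then makes $\langle W,u\rangle=0$. In both cases $\mathrm{KL}(p\|W)=\varphi(\lambda^*)$, which proves (2).

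Now, for $\mathbf p=(p_\alpha)$, a label $y\in J$, and admissible stakes $\boldsymbol\lambda=(\lambda_\alpha)$, define the linear function
$$F_{y,\boldsymbol\lambda}(\mathbf p)=\sum_\alpha\nu(\alpha)\sum_op_\alpha(o)\ln\big(1+\lambda_\alpha u_\alpha(o,y)\big).$$
By (2), the right side of the lemma is $\min_{\mathbf p}\sup_{y,\boldsymbol\lambda}F_{y,\boldsymbol\lambda}(\mathbf p)$. By definition,
$$E_J(\nu)=\sup_{q\in\Delta_J,\ (\boldsymbol\lambda^y)}\ \min_{\mathbf p}\sum_yq_yF_{y,\boldsymbol\lambda^y}(\mathbf p),$$
which is no larger.

Conversely, $F_{y,\boldsymbol\lambda}$ is concave in $\boldsymbol\lambda$. Any finite convex combination of these functions is therefore dominated by one with a single stake vector for each $y$, and so has minimum at most $E_J(\nu)$. By the minimax theorem, any finitely many of the closed sets $\{\mathbf p:F_{y,\boldsymbol\lambda}(\mathbf p)\le E_J(\nu)\}$ intersect. By compactness they all do. ∎

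### 4.2 Weak learners made of dice

Let $G$ be a finite set of *groups*, each with a nonempty label set $J_g$. A *cell* is a pair $(g,y)$ with $y\in J_g$. A *response rule* assigns to every distribution $Q$ on cells a family of dice $W^Q_{g,y}$ such that
$$\sum_{g,y}Q(g,y)\,u_i(W^Q_{g,y},y)\le0\qquad\text{for all }i.\tag{3}$$

Let $\mathcal X=G\times[n]$, and let $f$ take values in $J_g$ on group $g$. The learner $\mathcal A_f$ computes the empirical cell distribution $Q$ of its input. It returns a deterministic hypothesis that is correct on the input points. At every other point $x$, in group $g$, the value is drawn once, independently, from $W^Q_{g,f(x)}$.

**Lemma 10.** *The algorithm $\mathcal A_f$ is a $(\mathbf w,\mathbf z)$-learner for $\{f\}$, with sample complexity independent of $n$ and $f$.*

*Proof.* Let $\theta=\epsilon^2/(2\ln(2r/\delta))$. At most $1/\theta$ points have mass at least $\theta$. A sample size depending only on $\epsilon,\delta,r$ and the number of cells ensures two things with probability at least $1-\delta/2$: all those points appear, and $Q$ is within $\epsilon/2$ of the true cell distribution in $\ell_1$.

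Fix such a sample. The loss $L^{w_i}_{\mathcal D}(h)$ is a sum, over unseen points $x$, of independent terms in $[0,\mathcal D(x)]$. By (3), its mean is at most $z_i+\epsilon/2$. The squared ranges sum to at most $\theta$. By Hoeffding's inequality, the loss exceeds $z_i+\epsilon$ with probability at most $e^{-\epsilon^2/(2\theta)}=\delta/(2r)$. A union bound over $i$ finishes the proof. ∎

### 4.3 The converse

**Lemma 11.** $\limsup_T-\frac1T\ln\operatorname{err}_T(\Sigma)\le E(\Sigma)$.

*Proof.* Assume $E=E(\Sigma)<\infty$, and fix $\eta\in(0,1)$. Let $P=\{i:z_i>0\}$ and $z_*=\min_{i\in P}z_i$. Let $\mathcal N$ be a finite $\eta z_*$-net of $\Delta_P$ in $\ell_1$.

Choose a finite set $G$ of full-support distributions on $\mathcal N$ such that every $\nu\in\Delta_{\mathcal N}$ satisfies $\nu\le(1+\eta)g$ for some $g\in G$. This is possible because the open sets $\{\nu:\nu<(1+\eta)g\}$ cover the simplex. The elements of $G$ will be our groups. Each one anticipates a way of dividing the calls.

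*Step 1: the dice.* We claim that each $g\in G$ has a set $J_g\notin\Sigma$ and dice $p^g_\alpha,W^g_{\alpha,y}$, for $\alpha\in\mathcal N$ and $y\in J_g$, such that
$$u_\alpha(W^g_{\alpha,y},y)\le0,\qquad w_i(W^g_{\alpha,y},y)=0\ \ (i\notin P),\qquad\sum_\alpha g(\alpha)\mathrm{KL}(p^g_\alpha\|W^g_{\alpha,y})\le E.$$
If $P=[r]$, this follows from the definition of $E$ and Lemma 9.

Otherwise, let $\beta$ be uniform on $[r]\setminus P$. For $t\in(0,1)$, apply the same argument to the image of $g$ under $\alpha\mapsto t\alpha+(1-t)\beta$. The resulting dice satisfy $t\,w_\alpha(W,y)+(1-t)w_\beta(W,y)\le tz_\alpha$. Hence $u_\alpha(W,y)\le0$ and $w_\beta(W,y)\le t/(1-t)$. Let $t\to0$ along a subsequence on which the set is constant and the dice converge. Lower semicontinuity of $\mathrm{KL}$ proves the claim.

Now replace each $W^g_{\alpha,y}$ by $(1-\eta)W^g_{\alpha,y}+\eta\mathbf e_y$, where $\mathbf e_y$ is the point mass at $y$. The costs $w_i$ with $i\notin P$ remain zero, and
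$$u_\alpha(W^g_{\alpha,y},y)\le-\eta z_*,\qquad\sum_\alpha g(\alpha)\mathrm{KL}(p^g_\alpha\|W^g_{\alpha,y})\le E+\ln\frac1{1-\eta}.\tag{4}$$

*Step 2: a response rule.* Given any $\beta\in\Delta_r$, choose $\alpha\in\mathcal N$ within $\eta z_*$ of $\beta$ conditioned on $P$. If $\beta(P)=0$, choose any $\alpha\in\mathcal N$. By Step 1, $u_\beta(W^g_{\alpha,y},y)\le0$ for every cell.

For a cell distribution $Q$, apply the minimax theorem to the $\mathcal N\times[r]$ matrix with entries $\sum_{g,y}Q(g,y)u_i(W^g_{\alpha,y},y)$. It gives $\nu_Q\in\Delta_{\mathcal N}$ such that the dice
$$W^Q_{g,y}=\sum_\alpha\nu_Q(\alpha)W^g_{\alpha,y}$$
satisfy (3).

*Step 3: reduction to a testing problem.* Fix a booster. Draw the labels $f(x)$ independently, uniformly from $J_g$ on group $g$. Let $\mathcal D$ be uniform, and give the booster $\mathcal A_f$. By Lemma 10, its sample size $m$ does not depend on $n$. The sequence $\sigma=(Q_1,\dots,Q_T)$ of empirical cell distributions of its calls therefore ranges over a finite set independent of $n$. For $\mathbf o\in\mathcal Y^T$, put
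$$P^\sigma_{g,y}(\mathbf o)=\prod_tW^{Q_t}_{g,y}(o_t).$$

For every point $x$, round $t$ and possible $Q$, draw in advance an independent vote from $W^Q_{g,f(x)}$, where $g$ is the group of $x$. Call $t$ reads the votes indexed by $(t,Q_t)$. Let $\mathbf o^\sigma(x)$ be the votes that $\sigma$ selects at $x$, and define
$$\pi^\sigma(x)=\frac{\min_{y\in J_g}P^\sigma_{g,y}(\mathbf o^\sigma(x))}{\sum_{y\in J_g}P^\sigma_{g,y}(\mathbf o^\sigma(x))}.$$

Each $Q_t$ is determined by the booster's earlier observations and its own randomness. The likelihood of its whole transcript therefore factors over points. At a point $x$ outside its sample, the posterior of $f(x)$ is proportional to $P^\sigma_{g,y}(\mathbf o^\sigma(x))$, for the realized $\sigma$. Every list in $\Sigma$ omits a label of $J_g$, so the conditional error at $x$ is at least $\pi^\sigma(x)$. Hence
$$\mathbb E\operatorname{err}(\mu)\ge\mathbb E\min_\sigma\frac1{|\mathcal X|}\sum_x\pi^\sigma(x)-\frac m{|\mathcal X|}.$$
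For fixed $\sigma$, the variables $\pi^\sigma(x)$ in group $g$ are i.i.d., with mean $|J_g|^{-1}\sum_{\mathbf o}\min_yP^\sigma_{g,y}(\mathbf o)$. There are finitely many $\sigma$, so we may let $n\to\infty$ and use the law of large numbers. The booster's worst-case error is thus at least
$$\frac1{k|G|}\min_\sigma\max_g\sum_{\mathbf o}\min_{y\in J_g}P^\sigma_{g,y}(\mathbf o).\tag{5}$$

*Step 4: change of measure.* Fix $\sigma$, and choose $g$ with $\frac1T\sum_t\nu_{Q_t}\le(1+\eta)g$. On sequences $(\alpha_t,o_t)_{t\le T}$, define the product distributions
$$\widetilde P_y=\prod_t\nu_{Q_t}(\alpha_t)W^g_{\alpha_t,y}(o_t),\qquad \widetilde R=\prod_t\nu_{Q_t}(\alpha_t)p^g_{\alpha_t}(o_t).$$
Under $\widetilde R$, the variable $\ln(\widetilde R/\widetilde P_y)$ is a sum of $T$ independent terms. By (4), its mean is at most $TE_\eta$, where $E_\eta=(1+\eta)(E+\ln\frac1{1-\eta})$. Since $g$ has full support, every divergence in (4) is finite. The terms are therefore bounded by a constant independent of $T$ and $\sigma$.

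By Chebyshev's inequality, for all $T\ge T_0(\eta)$, the event
$$\widetilde P_y\ge e^{-T(E_\eta+\eta)}\widetilde R\quad\text{for all }y\in J_g$$
has $\widetilde R$-probability at least $1/2$. As $P^\sigma_{g,y}$ is a marginal of $\widetilde P_y$,
$$\sum_{\mathbf o}\min_yP^\sigma_{g,y}(\mathbf o)\ge\sum_{(\alpha_t,o_t)_t}\min_y\widetilde P_y\ge\tfrac12e^{-T(E_\eta+\eta)}.$$
Substitute this into (5), let $T\to\infty$, and then let $\eta\to0$. ∎

### 4.4 Proof of Theorem A

Lemma 8, with $m\to\infty$, and Lemma 11 give the first limit.

Suppose $V_J(w_\alpha)-z_\alpha=\gamma>0$, and let $q\in\Delta_J$ be a maximin distribution. Use the stake $\gamma/2$ for every label. Since
$$\ln(1+v)\ge v-v^2\qquad\text{for }|v|\le1/2,\tag{6}$$
we get $\Gamma_\alpha(q)\ge\gamma^2/4$. If $\Sigma(\mathbf z)\subseteq\Sigma$, let $\nu$ be uniform over one excluding $\alpha$ for each $J\notin\Sigma$. This shows $E(\Sigma)>0$.

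If instead some $J$ lies in $\Sigma(\mathbf z)\setminus\Sigma$, take $p_\alpha=W_{\alpha,y}$ in Lemma 9 to be a minimax die for $w_\alpha$ on $J$. Then $E_J(\nu)=0$ for all $\nu$, so $E(\Sigma)=0$.

Letting $\epsilon,\delta\to0$ in (1) gives $\operatorname{exc}_T(\mathbf z')\le\operatorname{err}_T(\Sigma(\mathbf z'))$. Finally, let $\mathbf z'=\mathbf 0$ and let $w_{\min}$ be the smallest positive entry of any cost. A predictor $h$ defines lists
$$\mu(x)=\{y:w_i(h(x),y)=0\text{ for all }i\}\in\Sigma(\mathbf 0),$$
with $\operatorname{err}(\mu)\le r\operatorname{exc}(h)/w_{\min}$. Hence $\operatorname{exc}_T(\mathbf 0)$ and $\operatorname{err}_T(\Sigma(\mathbf 0))$ differ by at most a factor independent of $T$. ∎

## 5 Many Labels

Both remaining theorems concern how many combinations $\alpha$ are needed to exclude all sets outside $\Sigma(\mathbf z')$. Theorem B follows from a covering bound and Theorem C from a packing bound.

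### 5.1 Proof of Theorem B

**Lemma 12.** *Under the assumptions of Theorem B, there is a set $A\subseteq\Delta_r$ with $|A|\le M$ such that every $J\notin\Sigma(\mathbf z')$ has an $\alpha\in A$ with $V_J(w_\alpha)\ge z_\alpha+\gamma/2$.*

*Proof.* For $J\notin\Sigma(\mathbf z')$, choose $\alpha$ and $q\in\Delta_J$ with $u_\alpha(o,q)\ge\gamma$ for all $o$. Let $\ell=\lceil9\ln k/\gamma^2\rceil$. Replace either $\alpha$ or $q$ by the empirical distribution of $\ell$ independent draws from it. By Hoeffding's inequality, all $k$ payoffs remain at least $\gamma/2$, except with probability at most $ke^{-\ell\gamma^2/8}<1$.

Sampling from $\alpha$ shows that we may take $A$ to be the at most $r^\ell$ empirical distributions on $[r]$. Sampling from $q$ gives a second choice of $A$. For each of the at most $k^\ell$ empirical distributions $\widehat q$ on labels, keep one $\alpha$ with $\min_ou_\alpha(o,\widehat q)\ge\gamma/2$, if there is one.

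Now suppose $\mathbf z'\le\mathbf z$, so that $\Sigma(\mathbf z')\subseteq\Sigma(\mathbf z)$. Let $J$ be minimal outside $\Sigma(\mathbf z')$, with $\alpha$ and $q$ as above. For each $y\in J$, the set $J\setminus\{y\}$ lies in $\Sigma(\mathbf z)$. Some die $p$ therefore has $u_\alpha(p,y')\le0$ for all $y'\in J\setminus\{y\}$, and so
$$\gamma\le u_\alpha(p,q)\le q_y.$$
It follows that $|J|\le1/\gamma$. Keep one $\alpha$ for each minimal $J$. There are at most $\sum_{j\le1/\gamma}\binom kj\le(e\gamma k)^{1/\gamma}$ of them, and $V_J$ is monotone in $J$. ∎

For each $\alpha\in A$, run Algorithm 1 on the same sample with the constant schedule $\alpha$. Use a single bettor with all stakes equal to $\gamma/4$, and set $\xi=\gamma/16$ and $R=T\gamma^2/16$. By (6) and Lemma 6(b), the lists contain no $J$ with $V_J(w_\alpha)\ge z_\alpha+\gamma/2$. By Lemma 6(a), the expected list error is at most
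$$4e^{-T\gamma^2/32}+4T\widehat m\ln(m)/m.$$
This is at most $\epsilon/(8M)$ for $T=O(\gamma^{-2}\ln(2M/\epsilon))$ and $m=\widetilde O(MT\widehat m/\epsilon)$. The pointwise intersection of these list functions takes values in $\Sigma(\mathbf z')$, by Lemma 12, and has expected error at most $\epsilon/8$.

Repeat the whole procedure independently $\lceil\log_2(3/\delta)\rceil$ times. By Markov's inequality, some repetition has error at most $\epsilon/4$, except with probability $\delta/3$. Validation on $O(\ln(2/\delta)/\epsilon^2)$ fresh examples then selects one with error at most $\epsilon/2$, except with probability $\delta/3$. Finally, apply (1) with parameters $\epsilon/2$ and $\delta/3$. ∎

### 5.2 Lower bounds

In this subsection one of the objectives is indexed by $0$.

**Lemma 13.** *Suppose the label sets $J_1,\dots,J_N$ have two properties.*

- *(P1) No $\alpha$ excludes two of them.*
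- *(P2) $V_{J_g}(w_0)\ge z'_0+\gamma$ for every $g$.*

*Then both conclusions of Theorem C hold with $L=\gamma N/2$.*

*Proof.* Let $q_g\in\Delta_{J_g}$ be a maximin distribution for $w_0$. By (P2), any prediction made independently of a label $y\sim q_g$ has expected $w_0$-cost at least $z_0'+\gamma$. Note that $z_0'+\gamma\le1$.

*Calls.* Consider nonnegative vectors $p_1,\dots,p_N\in\mathbb R^{\mathcal Y}$ whose deficits $\rho_g=1-\|p_g\|_1$ are nonnegative and sum to at most $1$. These families form a compact convex set. Each defines dice $W_{g,y}=p_g+\rho_g\mathbf e_y$.

Given $\alpha$, set $p_g=0$ if $\alpha$ excludes $J_g$. Otherwise let $p_g$ be a minimax die for $w_\alpha$ on $J_g$. By (P1) this choice is allowed, and it gives $u_\alpha(W_{g,y},y)\le0$ on every cell. For every $Q$, the minimax theorem therefore supplies an allowed family satisfying (3). This is a response rule with $G=[N]$.

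Use the learner of Lemma 10, with $\mathcal D$ uniform and independent labels $f(x)\sim q_g$ on group $g$. Generate each vote by first tossing a coin. With probability $\rho_g$ the vote reveals $f(x)$, and otherwise it is drawn from $p_g/\|p_g\|_1$. Show these coins to the booster.

Whatever the booster does, each call reveals at most a $1/N$ fraction of the domain in expectation. Given the transcript, a label that was neither sampled nor revealed still has distribution $q_g$. Thus
$$\mathbb EL^{w_0}_{\mathcal D}(h)\ge z_0'+\gamma-\frac TN-\frac m{Nn}.$$
Letting $n\to\infty$ gives $\operatorname{exc}_T(\mathbf z')\ge\gamma-T/N$.

*Examples.* Let $\mathcal X=[N]$ and $\mathcal F=\prod_gJ_g$. The weak learner first draws $O(\epsilon^{-1}\ln(4/(\epsilon\delta)))$ examples. With probability at least $1-\delta/2$, they include every point of mass at least $\epsilon/2$. Let $h_\alpha$ predict correctly on the observed points, and roll a minimax die for $w_\alpha$ on $J_g$ at any other point $g$.

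By (P1), the expected cost exceeds $z_\alpha$ on at most one point. That point is unobserved, so $L^{w_\alpha}_{\mathcal D}(h_\alpha)\le z_\alpha+\epsilon/2$. Lemma 7 now gives a $(\mathbf w,\mathbf z)$-learner with $O(\ln(2r/\delta)/\epsilon^2)$ examples in total.

For the lower bound, let $\mathcal D$ be uniform and draw $f(g)\sim q_g$ independently. Any algorithm with $m$ examples has expected $w_0$-loss at least $z_0'+\gamma-m/N$. A $(\mathbf w,\mathbf z')$-learner with $\epsilon=\delta=\gamma/4$ has expected $w_0$-loss at most $z_0'+\gamma/2$. Hence $m\ge\gamma N/2$. ∎

It remains to construct the sets. In each row of Theorem C, the factor $\gamma/2$ can be absorbed into $c$ for large $k$, so it suffices to bound $N$.

All constructions use the following conventions.

- The labels include a set $I=[d]\times[n]$ of *items*, divided into blocks $I_j=\{j\}\times[n]$.
- If the true label is not an item, every cost is zero. Thus $V_J=V_{J\cap I}$.
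- If the true label $y$ is an item, every cost not specified below is $w_i(o,y)=\mathbb I\{o\ne y\}$.
- We set $z_0=1$, so $u_0\le0$. Removing objective $0$ from $\alpha$ and renormalizing preserves every exclusion. It therefore suffices to check (P1) when $\alpha_0=0$.

#### 5.2.1 Boosting to zero loss: rows (ii) and (iii)

Let $d\ge2$. Add labels $o_1,\dots,o_d$, set $w_0(o_j,y)=\mathbb I\{y\in I_j\}$, and take $\mathbf z'=\mathbf 0$. A *transversal* $J$ consists of one item $J(j)$ from each block. In both constructions, $o_j$ has zero cost outside $I_j$. Every set outside $\Sigma(\mathbf 0)$ therefore contains a transversal. The uniform distribution on a transversal $J$ shows that $V_J(w_0)\ge1/d$, which gives (P2) whenever $\gamma\le1/d$.

At most $2^dn^{2d/3}$ transversals agree with a given one in more than $d/3$ blocks. Greedy selection thus yields
$$N\ge(n/8)^{d/3}$$
transversals that pairwise agree in at most $d/3$ blocks. These are our sets.

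*Row (ii).* For each transversal $C$, add an objective with
$$w_C(o_j,y)=\mathbb I\{y=C(j)\},\qquad z_C=\frac3{4d}.$$
Since $V_C(w_C)\ge1/d$, the margin is at least $1/(4d)$.

Suppose $\alpha$ excludes a transversal $J$, and put $a_j=\Pr_{C\sim\alpha}[C(j)=J(j)]$. Some $q\in\Delta_J$ has $q_{J(j)}a_j>3/(4d)$ for all $j$. Hence $\frac1d\sum_j1/a_j<4/3$. Every term is at least $1$, so $a_j\le1/2$ in fewer than $d/3$ blocks. If $\alpha$ excludes two transversals, then in more than $d/3$ blocks both of their items have probability above $1/2$. They must agree in those blocks. This proves (P1).

Take $d=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$ and $n=\lfloor k/d\rfloor-1\ge2\gamma k$. Since $\gamma k\ge16$, we obtain $N\ge(\gamma k)^{1/(48\gamma)}$. Also $r=n^d+1$, so $\ln r=O(\gamma^{-1}\ln(\gamma k))$.

*Row (iii).* Instead, add one objective for each item $i$, with
$$w_i(o_j,y)=\mathbb I\{y=i\text{ and }i\in I_j\},\qquad z_i=\frac3{4d^2}.$$
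Taking both $\alpha$ and $q$ uniform on a transversal shows that the margin is at least $1/(4d^2)$.

As before, if $\alpha$ excludes $J$, then $\sum_j1/\alpha_{J(j)}<4d^2/3$. If it also excludes $J'$, then
$$\frac{8d^2}3>\sum_j\Big(\frac1{\alpha_{J(j)}}+\frac1{\alpha_{J'(j)}}\Big)\ge\sum_j\frac{c_j}{\alpha(I_j)}\ge\Big(\sum_j\sqrt{c_j}\Big)^2.$$
Here $c_j=2$ if $J$ and $J'$ agree in block $j$, and $c_j=4$ otherwise. The last step is the Cauchy–Schwarz inequality. For two of our sets, the right side is at least $d^2(4+\sqrt2)^2/9>3d^2$, a contradiction. This proves (P1).

Take $n=64$ and $d=\lfloor k/65\rfloor$. Then $N\ge2^d$ and $r=64d+1\le k$, and the margin exceeds $1/k^2$.

**Remark.** Section 5.2 of the arXiv version of Bressan et al. [2025a] ends with a sample bound in which the number of boosting runs enters only through logarithms and the weak learner's confidence parameter. Row (ii), with $\gamma=16/k$, rules out a bound of that form. Their margin for each $w_C$ is also at least $1/(4d)$, since $V_J(w_C)=0$ unless $J\supseteq C$. The compression size has to count all the runs. Their characterization of boostability is unaffected.

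#### 5.2.2 General targets: row (i)

Here the predictions serve as statistical tests. To exclude a set, $\alpha$ will have to resemble a well-spread distribution on that set.

Let $d$ be the largest integer such that $n=2^d$ satisfies $3n^5\le k$. Put
$$b=\lfloor1/(900\gamma^2)\rfloor,\qquad a=b^{-1/2}.$$
The range of $\gamma$ ensures that $1600\le b\le\sqrt n$ and $30\gamma\le a\le1/40$.

*The tests.* Identify $[n]$ with the field $\mathbb F_n$. Each polynomial $\phi$ of degree at most $3$ gives a sign vector $\sigma(t)=(-1)^{\operatorname{Tr}\phi(t)}$. For uniform $\phi$, the signs are uniform and 4-wise independent. A *test* is a function $\tau(j,t)=s_j\sigma(t)$ on $I$, where $s\in\{\pm1\}^d$. There are at most $n^5$ tests.

For $v\in\mathbb R^I$ with blocks $v_j$, define the norm
$$\|v\|=\max_\tau\langle\tau,v\rangle=\max_\sigma\sum_j|\langle\sigma,v_j\rangle|.$$
The variable $Z=\langle\sigma,v_j\rangle$ satisfies $\mathbb EZ^2=\|v_j\|_2^2$ and $\mathbb EZ^4\le3\|v_j\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|v_j\|_2/\sqrt3$. Averaging over $\sigma$, and separately taking $\sigma\equiv1$, we obtain
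$$\sum_j\|v_j\|_2\le\sqrt3\,\|v\|,\qquad\sum_j|v(I_j)|\le\|v\|.\tag{7}$$

*The costs.* Add two labels $\tau',\tau''$ for each test. This uses at most $dn+2n^5\le k$ labels in total. Index the objectives by $I\cup\{0\}$, so that $r\le k$. Let $\bar q$ be uniform on $I$. For $y\in I$, set
$$w_i(\tau',y)=\frac12+\frac{5a-\tau(y)+\langle\tau,\bar q\rangle}6\quad(i\in I\cup\{0\}),$$
$$w_i(\tau'',y)=\frac12+\frac{a/5-\tau(y)+\tau(i)}6\quad(i\in I).$$
These values lie in $[0,1]$. Let $z_i=\frac12$ and $z_i'=1$ for $i\in I$, and let $z_0'=\frac12+\frac a6$. For $q,\alpha\in\Delta_I$,
$$\min_ou_\alpha(o,q)=\min\Big\{\frac{5a-\|q-\bar q\|}6,\ \frac12-\|q\|_\infty,\ \frac{a/5-\|q-\alpha\|}6\Big\}.\tag{8}$$
Also, $\min_ow_0(o,q)-\frac12$ equals the minimum of the first two terms in (8).

*The margin.* If $J\notin\Sigma(\mathbf z')$, then $V_J(w_0)>z'_0$, because all the other target constraints are vacuous. Some $q\in\Delta_{J\cap I}$ thus makes the first two terms in (8) exceed $a/6$. Taking $\alpha=q$ gives margin at least $a/30\ge\gamma$.

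*Candidate sets.* Draw $b$ independent uniform items from each block. Let $J$ be the set of items drawn, and let $q$ be the empirical distribution of the draws. By Hoeffding's inequality,
$$\Pr[\|q-\bar q\|>3a]\le2^{5d}e^{-9d/2}\le\tfrac12.$$
Also $\|q\|_\infty\le1/d\le1/4$. With probability at least $1/2$, we therefore have $V_J(w_0)\ge\frac12+\frac a3\ge z_0'+\gamma$, which is (P2).

*Sets excluded together overlap.* Let $J,J'\subseteq I$ have at most $b$ items in each block. Suppose $\alpha$ excludes both, with maximin distributions $q$ and $q'$. By (8),
$$\|q-q'\|<2a/5,\qquad\|q-\bar q\|<5a.$$
Each block of $q-q'$ has at most $2b$ nonzero entries. By (7),
$$\|q-q'\|_1\le\sqrt{2b}\cdot\sqrt3\cdot\frac{2a}5<1.$$
Hence $q(J\cap J')>1/2$. Again by (7),
$$\sum_j\|q_j\|_2\le5\sqrt3\,a+n^{-1/2}\le10a.$$

Call a block *thin* if it contains at most $b/1600$ items of $J\cap J'$. By the Cauchy–Schwarz inequality, thin blocks contribute at most $(\sqrt b/40)\cdot10a=1/4$ to $q(J\cap J')$. The other blocks thus have $q$-mass above $1/4$. By the second inequality in (7), they have $\bar q$-mass at least $1/4-5a\ge1/8$, so there are at least $d/8$ of them. Therefore
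$$|J\cap J'|\ge c_0db,\qquad c_0=1/12800.$$

*The packing.* Fix $J$ with at most $b$ items in each block. Each of the $db$ draws defining a new candidate lands in $J$ with probability at most $b/n\le n^{-1/2}$. The candidate shares at least $c_0db$ items with $J$ with probability at most
$$2^{db}n^{-c_0db/2}\le n^{-c_0db/4},$$
provided $k$ is large enough. We can therefore keep adding candidates that satisfy (P2) and have pairwise intersections smaller than $c_0db$, until
$$N\ge\tfrac12n^{c_0db/4}=k^{\Omega(\ln k/\gamma^2)}.$$
By the overlap bound, these sets satisfy (P1). This completes the proof of Theorem C. ∎

## A Related Work

### A.1 Generalized and multiclass boosting

The closest work is Bressan et al. [2025a]. We take from it the model, the restricted games $V_J$, scalarization, the intersection of list functions, and prediction by minimax dice. The connection between multiclass boosting and lists was developed for the 0-1 loss by Brukhim et al. [2023]. Bressan et al. [2025b] characterize the guarantees attainable for a given class. Bressan et al. [2026] allow an unknown set of binary error pairs and boost with $\widetilde O(\gamma^{-2})$ calls. Our boosters know the guarantee, so our results do not include their adaptivity theorem.

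Freund [1995], Schapire [2001], and Mukherjee and Schapire [2013] derive optimal or nearly optimal boosters from potential functions, for other weak learning conditions. Our lower bounds on calls follow Freund in hiding a random target inside a noisy weak learner. Like his bound, they concern boosters that work for all classes. Prairie and Tan [2026] show that binary classes closed under XOR allow fewer calls. Brukhim et al. [2021] prove costs polynomial in $k$ for a restricted family of multiclass boosters.

### A.2 Betting, testing, and sparsification

Logarithmic wealth growth goes back to Kelly [1956]. Discarding a candidate once a bet against it pays off is how Waudby-Smith and Ramdas [2024] build confidence sets. Updates of the form $1+\lambda u$ also appear in the Prod algorithm of Cesa-Bianchi et al. [2007]. The generalization argument in Lemma 6 is sample compression [Littlestone and Warmuth, 1986].

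The dual expression in Lemma 9 combines features of three testing problems: ruling out one of several hypotheses [Mishra et al., 2023], choosing among experiments [Nitinawarat et al., 2012], and testing against an adaptive adversary [Brandão et al., 2013]. The change of measure in Lemma 11 is standard in that literature. The additional step needed for boosting is to build one weak learner that meets every objective on every distribution, yet behaves like a mixture of single-objective experiments.

The sampling argument in Lemma 12 is due to Althöfer [1994] and Lipton and Young [1994]. The moment inequality behind (7) is the fourth moment method of Berger [1997].
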